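# Fixed-Order Synthesis of Accelerated Gradient Algorithms for Optimization and Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many states a time-invariant gradient algorithm needs to reach a given rate on functions whose curvature lies between two symmetric $d\times d$ matrices $M\preceq L$. The convex synthesis of Gramlich, Ebenbauer and Scherer requires $n\ge 3d$ states. We solve their synthesis problem in closed form with at most $2d$ states, which is sharp, and then treat every order $n\ge d$. Suppose that no eigenvalue of $M^{-1}L$ is below one, as in strongly convex minimization with or without equality constraints. Pad these eigenvalues with ones to a list $\kappa_1\ge\dots\ge\kappa_n$. We prove that the optimal rate $\rho_n$ at order $n$ satisfies
$$\frac1{\Lambda_n}\le 1-\rho_n^2\le\frac{17}{\Lambda_n},\qquad \Lambda_n=\max_i\sqrt{\kappa_i\,\kappa_{n+1-i}} .$$
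For a range of convex–concave classes we also determine the optimal rate exactly. All bounds hold in the given dimension $d$.

## I. Introduction

Many gradient methods are linear systems in feedback with the gradient of the objective, so tools from robust control apply to them. Integral quadratic constraints (IQCs) were used for their analysis in [2] and led to the Triple Momentum Method [3]. Gramlich, Ebenbauer and Scherer [1] treated classes $S(M,L)$ with matrix-valued, possibly indefinite curvature bounds. Their main theorem converts a Lyapunov-based analysis condition into linear matrix inequalities for synthesis, provided that the algorithm has order $n\ge3d$.

Optimal certifiable rates for scalar bounds were obtained in [4], [5]. The Triple Momentum rate is optimal among deterministic first-order methods if the dimension may grow with the number of steps [6]. More recent synthesis results cover equality constraints [7], composite problems over networks [8] and finite horizons [9]. A lower bound for stationary methods that store a given number of full iterates, under restrictions on their coefficient matrices, is proved in [10]. To our knowledge, none of these works determines what is achievable on $S(M,L)$ with a prescribed number of states, although the design problem in [1] is posed for every $n\ge d$.

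This paper addresses that question, and its contributions are as follows. First, we replace the synthesis inequalities of [1] by an eigenvalue test, and the order $3d$ by $\max\{d,2r\}$, where $r\le d$ counts the eigenvalues of $M^{-1}L$ that differ from one. Second, we show that a well-conditioned direction can serve as the momentum state of an ill-conditioned one. For many classes this gives the accelerated order of convergence with no memory beyond the current iterate. Third, we prove lower bounds for arbitrary algorithm matrices, independent of any certificate. They establish the formula in the abstract, and they show that the synthesized rate is exactly optimal for many saddle point classes.

## II. Problem statement and preliminary results

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^\dagger$ for the pseudo-inverse, $\operatorname{He}X=\frac12(X+X^*)$, and $\mathbb D$ for the open unit disc. Given a rate $\rho\in(0,1)$, we set
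$$q=1-\rho^2,\qquad \sigma=\frac{1+\rho}{1-\rho}.$$
A matrix is *$\rho$-stable* if its spectral radius is less than $\rho$.

### B. Problem statement

For symmetric $M\preceq L$, let $S(M,L)$ consist of all $f\in C^1(\mathbb R^d)$ such that $f(z)-\frac12z^TMz$ and $\frac12z^TLz-f(z)$ are convex. An algorithm of order $n\ge d$ is a recursion
$$x_{k+1}=Ax_k+B\nabla f(Cx_k),\qquad x_k\in\mathbb R^n,\tag{1}$$
with arbitrary real matrices $A,B,C$.

**Problem 1** ([1]). Given $n$ and $\rho$, find $(A,B,C)$ such that each $f\in S(M,L)$ admits a state $x_f^*$ and a constant $c_f$ with $\nabla f(Cx_f^*)=0$ and
$$\|x_k-x_f^*\|\le c_f\rho^k\|x_0-x_f^*\|\quad\text{for all }x_0\text{ and }k.$$

Let $\rho_n$ be the infimum of the rates for which Problem 1 is solvable at order $n$.

Put $\tilde A=A+BMC$, and let $\Pi$ be the orthogonal projector onto $\ker(L-M)$. For $\lambda\in[0,\rho^2]$, we call $(A,B,C)$ *$(\rho,\lambda)$-certified* if
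$$C(\tilde A-I)^{-1}BM=I\tag{2}$$
and there are a positive definite quadratic form $V$ on $\mathbb R^{n+d}$ and a number $\nu$ such that
$$\begin{aligned}&V(x^+,v^+)-\rho^2V(x,v)-\nu\|\Pi v\|^2-\nu\|\Pi v^+\|^2\\&\quad+(v^+)^T\big(Cx^+-\lambda Cx-(L-M)^\dagger(v^+-\lambda v)\big)<0\end{aligned}\tag{3}$$
for all $(x,v,v^+)\neq0$, where $x^+=\tilde Ax+Bv$. These are the analysis inequalities of [1], written as a quadratic form.

**Theorem 1** ([1, Theorem 13]). *A $(\rho,\lambda)$-certified algorithm solves Problem 1 with rate $\rho$.*

The main result of that paper, [1, Theorem 14], characterizes the existence of a certified algorithm for $n\ge3d$.

### C. Properties of the class $S(M,L)$

We assume throughout that $M$ is non-singular and that $M^{-1}L$ has positive eigenvalues. By [1, Lemma 3 and Theorem 8], this holds exactly when every $f\in S(M,L)$ has a critical point.

List the eigenvalues of $M^{-1}L$ with algebraic multiplicity, add $n-d$ ones, and sort the result as $\kappa_1\ge\dots\ge\kappa_n$. Let $r$ be the number of entries different from one, and put
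$$\kappa_+=\max\{1,\kappa_1\},\qquad\kappa_-=\min\{1,\kappa_n\},\qquad\Lambda_n=\max_i\sqrt{\kappa_i\kappa_{n+1-i}}.$$
All $\kappa_i$ are at least one if $M\succ0$, and also for the Lagrangians in Section IV-C. Replacing $(f,M,L,B)$ by $(-f,-L,-M,-B)$ inverts the $\kappa_i$ and leaves $\rho_n$ unchanged.

Factor $L-M=E^TE$ with $E\in\mathbb R^{p\times d}$ of full row rank. The matrices $M^{-1}E^TE$ and $EM^{-1}E^T$ have the same nonzero eigenvalues. After multiplying $E$ from the left by an orthogonal matrix, we may therefore assume
$$R:=I+EM^{-1}E^T=\operatorname{diag}(R_0,I_{p-r}),\tag{4}$$
where $R_0$ is diagonal and contains the $\kappa_i\ne1$.

## III. Main results

All proofs are given in the Appendix.

### A. Reduction to an interpolation problem

With an algorithm we associate the transfer matrix
$$G(\zeta)=I-EC(\zeta I-\tilde A)^{-1}BE^T.$$
It satisfies $G(\infty)=I$, and (2) implies $G(1)=R$. The first lemma is a standard consequence of the Kalman–Yakubovich–Popov (KYP) lemma. For scalar bounds it appears in [1].

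**Lemma 2** (Frequency domain form). *Inequality (3) is feasible if and only if $\tilde A$ is $\rho$-stable and*
$$\operatorname{He}\big[(1-\lambda/\zeta)G(\zeta)\big]\succ0\qquad\text{for }|\zeta|=\rho.\tag{5}$$

The second lemma shows that eigenvalues equal to one require no states beyond the condition $n\ge d$.

**Lemma 3** (Realization). *Let $n\ge d$, and let $G_0(\zeta)=I_r+C_0(\zeta I-A_0)^{-1}B_0$ be real, with $A_0$ a $\rho$-stable matrix of size at most $n$. If $G_0(1)=R_0$ and $G_0$ satisfies (5), then a $(\rho,\lambda)$-certified algorithm of order $n$ exists.*

### B. Synthesis of algorithms

We first solve the synthesis problem of [1] without any loss in the rate.

**Theorem 4** (Synthesis in closed form). *Let $\rho\in(0,1)$ and $\lambda\in[0,\rho^2]$. Let $r'\le r$ be the number of $\kappa_i$ outside the interval $\big(\frac{1-\rho}{1-\lambda},\sigma\big)$. The following statements are equivalent.*

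1. *A $(\rho,\lambda)$-certified algorithm of some order exists.*
2. *$\sigma^{-1}<(1-\lambda)\kappa_i<\sigma$ for all $i$.*
3. *A $(\rho,\lambda)$-certified algorithm exists for every order $n\ge\max\{d,r+r'\}$.*

In particular, order $\max\{d,2r\}$ always suffices. Section IV-A shows that this number cannot be reduced in general.

Smaller orders need another construction, because there may be too few states to give each ill-conditioned direction its own momentum. Suppose that all $\kappa_i\ge1$. Pair the index $i$ with $i'=n+1-i$, and define $\Gamma\in\mathbb R^{n\times n}$ by
$$(\Gamma g)_i=q\big[(1-\theta_i)g_i+\theta_ig_{i'}\big],\qquad\theta_i=\frac{\sqrt{\kappa_i}-\sqrt{\kappa_{i'}}}{\sqrt{\kappa_i}+\sqrt{\kappa_{i'}}}.\tag{6}$$
Since $\theta_{i'}=-\theta_i$, the coupling within each pair is skew-symmetric.

**Theorem 5** (Synthesis for every order). *Let $n\ge d$, let all $\kappa_i\ge1$, and let $1-\rho^2<1/\Lambda_n$. Then there is a $(\rho,\rho^2)$-certified algorithm of order $n$.*

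*If $M\succ0$, choose $T$ with $T^TMT=I$ and $T^TLT=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$. For $x=(\xi,\eta)\in\mathbb R^d\times\mathbb R^{n-d}$, put $\hat f(x)=f(T\xi)+\frac12\|\eta\|^2$. Then one such algorithm is*
$$x_{k+1}=x_k-\Gamma\nabla\hat f(x_k).\tag{7}$$

### C. Lower bounds and optimal rates

The next result assumes neither a certificate nor any structure of $(A,B,C)$. Let $\delta_1\ge\dots\ge\delta_n$ be the numbers $|\kappa_i^{1/2}-\kappa_i^{-1/2}|$ in decreasing order.

**Theorem 6** (Lower bounds). *Suppose that an algorithm of order $n$ meets the requirement of Problem 1, with rate $\rho\in(0,1)$, for all quadratic functions in $S(M,L)$. Then*
$$\rho\ge\rho_{\rm low}:=\frac{\sqrt{\kappa_+}-\sqrt{\kappa_-}}{\sqrt{\kappa_+}+\sqrt{\kappa_-}}\tag{8}$$
*and*
$$\delta_i\,\delta_{n+1-i}\le\frac{16\rho^2}{1-\rho^2},\qquad i=1,\dots,n.\tag{9}$$

The pairing used in (6) thus reappears as an obstruction. Combining the two sides gives our main result.

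**Theorem 7** (Optimal rate at a given order).

*(a) If all $\kappa_i\ge1$, then for every $n\ge d$*
$$\frac1{\Lambda_n}\le1-\rho_n^2\le\frac{17}{\Lambda_n}.$$

*(b) Let $n\ge\max\{d,2r\}$, and choose the sign of $f$ so that $\kappa_+\kappa_-\ge1$. The infimum of the certified rates at order $n$ is*
$$\max\{1-\kappa_+^{-1/2},\ \rho_{\rm low}\}.$$
*If $\kappa_+^{-1/2}+\kappa_-^{-1/2}\ge2$, and in particular if $\kappa_-\le\frac14$, then $\rho_n=\rho_{\rm low}$.*

**Remark 8.** We do not claim that the constants in (a) are optimal. If there are eigenvalues on both sides of one and $n<2r$, Theorems 4 and 6 still apply, but their bounds need not match. The lower bounds concern the time-invariant algorithms (1). Varying step sizes can accelerate without additional states [11].

### D. Comparison to IQC and interpolation based approaches

The factor $1-\lambda/\zeta$ in (5) is the weighted off-by-one multiplier of [2]. The rate condition in Theorem 4 comes from two-point interpolation, as in the gain margin problem [12]. Interpolation has been applied to gradient methods in [7], [13]. For scalar bounds, the resulting rate is known from [3]–[5], and (8) is the known optimality of the heavy ball rate on quadratics [13]. Our additions here are the reduced order and the two-sided bound (8) for indefinite classes in fixed dimension.

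The main novelty lies in Theorem 5, inequality (9), and their agreement in Theorem 7(a). The proof of (9) combines two classical ideas: the rank bound for Loewner matrices [14] and the Schwarz lemma for the spectral radius [15]. Skew-symmetric terms are known to accelerate linear diffusions with a given quadratic potential [16], [17]. In Theorem 5, a single matrix $\Gamma$ works in discrete time for a whole class of non-quadratic functions.

## IV. Examples

### A. Convergence rates

Consider $S(mI,lI)$ with $0<m<l$ and $\kappa=l/m$. For $n\ge2d$, Theorem 7(b) gives the Triple Momentum rate $1-\kappa^{-1/2}$. For $n<2d$, inequality (9) with $i=d$ gives
$$\rho_n^2\ge\frac{(\kappa-1)^2}{(\kappa-1)^2+16\kappa}\ge1-\frac{16}\kappa.\tag{10}$$
Removing one scalar state from the $2d$ states of a momentum method therefore changes $1/(1-\rho_n)$ from order $\sqrt\kappa$ to order $\kappa$, however the remaining states are used.

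The same bound holds whenever $r$ eigenvalues equal $\kappa$, the others equal one, and $n<2r$. The first bound on $\rho_n$ in (10) exceeds $1-\kappa^{-1/2}$ if $2\kappa^{3/2}>13\kappa+1$, which holds for $\kappa\ge43$. Hence the order $\max\{d,2r\}$ is sharp for all $d$ and $r$.

### B. Structured objective functions

Let $d\ge2$, $M=I$ and $L=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$. Take either a geometric spectrum $\kappa_i=\kappa^{(d-i)/(d-1)}$ or a power law $\kappa_i=(d/i)^\alpha$ with $\kappa=d^\alpha>1$. In both cases $\Lambda_d=\sqrt\kappa$. The memoryless iteration
$$z_{k+1}=z_k-\Gamma\nabla f(z_k)$$
thus reaches every rate above $(1-\kappa^{-1/2})^{1/2}$.

The memoryless method in [1, Proposition 6] has rate $(\kappa-1)/(\kappa+1)$, and no symmetric $\Gamma$ does better. Indeed, for symmetric $\Gamma$ the Hessian $I$ forces $\Gamma\succeq(1-\rho)I$, and the Hessian $L$ then forces $(1-\rho)\kappa\le1+\rho$.

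### C. Application to constrained optimization

Consider minimizing $F\in S(M_0,L_0)$ on $\mathbb R^{d_1}$, with $M_0\succ0$, subject to $d_2$ independent constraints $A_{\rm eq}z=b$. The Lagrangian belongs to $S(M,L)$ with
$$M=\begin{pmatrix}M_0&A_{\rm eq}^T\\A_{\rm eq}&0\end{pmatrix},\qquad L=\begin{pmatrix}L_0&A_{\rm eq}^T\\A_{\rm eq}&0\end{pmatrix}.$$
The leading block of $M^{-1}$ is $Z(Z^TM_0Z)^{-1}Z^T\succeq0$, where the columns of $Z$ form a basis of $\ker A_{\rm eq}$. By (4), all $\kappa_i\ge1$, so Theorem 7(a) applies at every order.

For $M_0=mI$ and $L_0=lI$, there are $r=d_1-d_2$ eigenvalues equal to $l/m$. Every rate above $1-\sqrt{m/l}$ is then certified at order $\max\{d_1+d_2,\,2(d_1-d_2)\}$.

The example in [1] has $d_1=2$, $d_2=1$ and $l/m=15$. It is solved there with nine states, reduced numerically to six, at rate $0.7422$. By Theorem 7(b), three states suffice for every rate above $1-1/\sqrt{15}\approx0.7418$.

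## V. Conclusion

We solved the synthesis problem of [1] in closed form at the sharp order $\max\{d,2r\}$. For strongly convex minimization, with or without equality constraints, we determined the best value of $1-\rho^2$ at every order up to an absolute factor. For convex–concave classes with $\kappa_+\ge4$ and $\kappa_-\le\frac14$, we found the optimal rate of the algorithms (1) exactly.

Open questions are the best constants in Theorem 7(a) and the optimal rate at low orders when $M^{-1}L$ has eigenvalues on both sides of one.

## Appendix: Proofs

Write $H(\zeta)=1-\lambda/\zeta$. On $|\zeta|=\rho$ we have $\operatorname{Re}H\ge1-\rho>0$.

We use Harnack's inequality in the following form. If $h$ is holomorphic on $\mathbb D$ with $\operatorname{Re}h>0$ and $h(0)=1$, then $\sigma^{-1}\le\operatorname{Re}h(\rho)\le\sigma$. Both inequalities are strict if $\operatorname{Re}h$ is bounded away from zero.

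### A. Proof of Lemma 2

By Finsler's lemma, (3) holds for some $\nu$ if and only if it holds for $v,v^+\in\operatorname{im}(L-M)$. Write $v=E^Tw$ and $v^+=E^Tw^+$, and put $u=ECx-w$ and $u^+=ECx^+-w^+$. We have $E(L-M)^\dagger E^T=I$, and a positive definite form on a subspace extends to one on the whole space. So (3) is feasible if and only if some positive definite $V$ on $\mathbb R^{n+p}$ satisfies
$$V(x^+,w^+)-\rho^2V(x,w)+(w^+)^T(u^+-\lambda u)<0\tag{11}$$
for all $(x,w,w^+)\ne0$. Taking $w=w^+=0$ shows that $\tilde A$ is then $\rho$-stable.

Now let $\tilde A$ be $\rho$-stable, and regard $(x,w)$ as the state and $w^+$ as the input. The state matrix has no eigenvalue on $|\zeta|=\rho$. The strict KYP lemma [18] says that (11) has a symmetric solution $V$ if and only if
$$\operatorname{Re}\,(w^+)^*(u^+-\lambda u)<0$$
for all nonzero complex solutions of $(x^+,w^+)=\zeta(x,w)$ with $|\zeta|=\rho$. For these solutions $u=-G(\zeta)w$ and $u^+=\zeta u$. The expression equals $-\rho^2w^*\operatorname{He}[HG]w$, so the condition is (5).

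It remains to see that such a $V$ is positive definite. Start at $(x_0,w_0)\ne0$ and apply zero input. By (11), the sequence $\rho^{-2k}V(x_k,w_k)$ is non-increasing and decreases strictly in the first step. It tends to zero by $\rho$-stability. Hence $V(x_0,w_0)>0$. ∎

### B. Proof of Lemma 3

Pad the realization with zeros so that $A_0$ has size $n$. Set $\tilde A=A_0$, $F_0=(I-\tilde A)^{-1}B_0$ and $D_0=R_0-I$. Then $C_0F_0=D_0$ is invertible, so $\mathbb R^n=\operatorname{im}F_0\oplus\ker C_0$. Choose $U\in\mathbb R^{n\times(n-r)}$ and $W\in\mathbb R^{(n-r)\times n}$ with
$$C_0U=0,\qquad WF_0=0,\qquad WU=I.$$

Split $E$ into its first $r$ rows $E_0$ and the remaining rows $E_1$. By (4), $E_0M^{-1}E_0^T=D_0$ and $E_1M^{-1}E^T=0$. The symmetric matrix
$$Y=M^{-1}-M^{-1}E_0^TD_0^{-1}E_0M^{-1}$$
satisfies $YE_0^T=0$ and $E_1YE_1^T=0$. In particular, its rank is at most $d-r\le n-r$. A rank factorization padded with zeros gives $Y=Y_1Y_2$, with inner dimension $n-r$, such that $E_0Y_1=0$ and $Y_2E_0^T=0$.

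The matrix $E_1Y_1$ vanishes on $\mathcal U=\operatorname{im}(Y_2E_1^T)$. For $\varepsilon>0$, let $J$ multiply $\mathcal U$ by $\varepsilon$ and $\mathcal U^\perp$ by $1/\varepsilon$. Define
$$C=M^{-1}E_0^TD_0^{-1}C_0+Y_1J^{-1}W,\qquad F=F_0D_0^{-1}E_0M^{-1}+UJY_2,$$
and put $B=(\tilde A-I)F$ and $A=\tilde A-BMC$. Then $CF=M^{-1}$, which is (2). Moreover,
$$E_0C=C_0,\quad FE_0^T=F_0,\quad E_1C=\varepsilon E_1Y_1W,\quad FE_1^T=\varepsilon UY_2E_1^T.$$
Hence $G=\operatorname{diag}(G_0,I)+O(\varepsilon)$, uniformly on $|\zeta|=\rho$. Since $\operatorname{Re}H>0$, condition (5) holds for small $\varepsilon$, and Lemma 2 applies. ∎

### C. Proof of Theorem 4

The implication 3) ⇒ 1) is trivial.

1) ⇒ 2): For $\kappa_i=1$, the claim follows from $\sigma^{-1}<q\le1-\lambda\le1$. For the other eigenvalues, consider $h(s)=(HG_{jj})(\rho/s)$ with $j\le r$. By Lemma 2, $h$ is holomorphic near the closed unit disc and has positive real part on its boundary, hence on the whole closed disc. Since $h(0)=1$ and $h(\rho)=(1-\lambda)R_{jj}$, the strict Harnack inequality gives 2).

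2) ⇒ 3): For each diagonal entry $\kappa$ of $R_0$ we construct a scalar function $g$ with $g(\infty)=1$, $g(1)=\kappa$, all poles in $|\zeta|<\rho$, and $\operatorname{Re}(Hg)>0$ on $|\zeta|=\rho$.

*Case $\frac{1-\rho}{1-\lambda}<\kappa<1$.* Put $\beta=1-(1-\lambda)\kappa\in(0,\rho)$ and $g=(\zeta-\beta)/(\zeta-\lambda)$. Then $Hg=1-\beta/\zeta$ has positive real part.

*Case $1<\kappa<\sigma$.* Put $\beta=\frac{\kappa-1}{\kappa+1}\in(0,\rho)$ and $g=(\zeta+\beta)/(\zeta-\beta)$. Both $H$ and $g$ have positive real part, and $\operatorname{Im}H\cdot\operatorname{Im}g\le0$. Thus $\operatorname{Re}(Hg)>0$.

*The remaining $r'$ entries.* Put
$$\beta=\frac{(1-\lambda)\kappa-1}{(1-\lambda)\kappa+1},\qquad g=\frac{\zeta(\zeta+\beta)}{(\zeta-\lambda)(\zeta-\beta)}.$$
By 2), $|\beta|<\rho$, so $Hg=(\zeta+\beta)/(\zeta-\beta)$ has positive real part.

The diagonal matrix of these functions has a $\rho$-stable realization with at most $r+r'$ states. Lemma 3 completes the proof. ∎

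### D. Proof of Theorem 5

Let $\lambda=\rho^2$ and $D=\operatorname{diag}(\sqrt{\kappa_i-1})\in\mathbb R^{n\times n}$, and define
$$\hat G(\zeta)=I+D\big((\zeta-1)I+\Gamma\big)^{-1}\Gamma D.$$
We show that $I-\Gamma$ is $\rho$-stable and that $\hat G$ satisfies (5). Both matrices split into blocks indexed by the sets $\{i,i'\}$, so we treat each block separately.

**Step 1 (the middle index).** If $i=i'$, the block of $I-\Gamma$ is $\rho^2$, and the block of $H\hat G$ is $1-(1-q\kappa_i)/\zeta$. Since $1\le\kappa_i\le\Lambda_n<1/q$, we have $0<1-q\kappa_i\le\rho^2$. The real part is therefore positive on $|\zeta|=\rho$.

**Step 2 (reduction for a pair).** Let $i<i'$, $a=\sqrt{\kappa_i/\kappa_{i'}}\ge1$ and $\theta=\theta_i=\frac{a-1}{a+1}$. Until the end of Step 4, all matrices denote their $2\times2$ blocks. Then
$$\Gamma=q(I+\theta N),\qquad N=\begin{pmatrix}-1&1\\-1&1\end{pmatrix},\qquad N^2=0.$$
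Thus $I-\Gamma$ has the double eigenvalue $\rho^2$.

Put $K=q^{-1}\operatorname{diag}(a,1/a)$. The assumption $q\sqrt{\kappa_i\kappa_{i'}}<1$ gives $K\succ\operatorname{diag}(\kappa_i,\kappa_{i'})\succeq I$, and in particular
$$q<1/a\le1.\tag{12}$$
Let $\bar G$ be defined like $\hat G$, with $\bar D=(K-I)^{1/2}$ in place of $D$. The diagonal matrix $W=D\bar D^{-1}$ has entries in $[0,1)$, and
$$\hat G=W\bar GW+I-W^2.$$
Since $\operatorname{Re}H>0$, it suffices to prove $\operatorname{He}[H\bar G]\succeq0$ on $|\zeta|=\rho$.

**Step 3 (a decomposition).** From $N^2=0$ we obtain
$$\big((\zeta-1)I+\Gamma\big)^{-1}\Gamma=\frac q{\zeta-\rho^2}\Big(I+\theta\,\frac{\zeta-1}{\zeta-\rho^2}\,N\Big).$$
Let $s=\rho/\zeta$ and $t=(\rho-s)/(1-\rho s)$. Then
$$|s|=|t|=1,\qquad\frac{\zeta-1}{\zeta-\rho^2}=\frac t\rho,\qquad\rho st=s+t-\rho.$$
With $\tau=\theta/\rho^3$, this gives
$$H\bar G=I+\frac s\rho(qK-I)+\tau(s+t-\rho)\begin{pmatrix}-(a-q)&b\\-b&1/a-q\end{pmatrix},$$
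where $b>0$ and
$$b^2=(a-q)(1/a-q)=(1-qa)(1-q/a).$$
Substituting $(a-1)/\rho=\tau\rho^2(a+1)$ and collecting terms, we find
$$\begin{aligned}\operatorname{He}[H\bar G]={}&\begin{pmatrix}c_1&0\\0&c_2\end{pmatrix}+\tau\begin{pmatrix}(1-qa)(1+\operatorname{Re}s)&\mathrm ib\operatorname{Im}s\\-\mathrm ib\operatorname{Im}s&(1-q/a)(1-\operatorname{Re}s)\end{pmatrix}\\&+\tau\begin{pmatrix}(a-q)(1-\operatorname{Re}t)&\mathrm ib\operatorname{Im}t\\-\mathrm ib\operatorname{Im}t&(1/a-q)(1+\operatorname{Re}t)\end{pmatrix},\end{aligned}$$
with
$$\begin{aligned}c_1&=1-\tau\big[1-qa+(1-\rho)(a-q)\big]=1-\frac\theta{\rho^2}\big[1+\rho-\rho^2-(1-\rho)a\big],\\c_2&=1-\tau\big[1-q/a+(1+\rho)(1/a-q)\big]=1-\frac\theta{\rho^2}\Big[\rho^2+\rho-1+\frac{1+\rho}a\Big].\end{aligned}$$
The two matrices multiplied by $\tau$ have nonnegative diagonal entries by (12), and their determinants vanish. Hence they are positive semi-definite.

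**Step 4 (the constants).** By (12), $0\le\theta\le1-1/a\le\rho^2$. The last bracket in $c_1$ is at most $2\rho-\rho^2\le1$, so $c_1\ge0$. The last bracket in $c_2$ is at most $\rho^2+2/a$, and
$$\theta(\rho^2+2/a)=\theta\rho^2+(1-\theta)(1-1/a)\le\rho^2.$$
So $c_2\ge0$, and $\hat G$ satisfies (5).

**Step 5 (the algorithm).** Order the entries of $R_0$ decreasingly. The leading $r\times r$ block $G_0$ of $\hat G$ satisfies (5) and $G_0(1)=R_0$, and it has the state matrix $I-\Gamma$ of size $n$. Lemma 3 gives the first claim.

If $M\succ0$, then (7) has the form (1) with
$$C=(T\ \ 0),\qquad B=-\Gamma C^T,\qquad A=I-\Gamma\operatorname{diag}(0,I_{n-d}).$$
Thus $\tilde A=I-\Gamma$, and (2) reads $TT^TM=I$, which holds. We may take for $E$ the first $r$ rows of $\operatorname{diag}(\sqrt{\kappa_i-1})_{i\le d}\,T^{-1}$. Then $G=G_0$, and Lemma 2 applies. ∎

### E. An auxiliary result

Call a holomorphic function $\Phi:\mathbb D\to\mathbb C^{p\times p}$ *admissible* if it is real on $(-1,1)$ and
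$$\det\big(I-X+\Phi(s)X\big)\ne0$$
for all $s\in\mathbb D$ and all real symmetric $X$ with $0\preceq X\preceq I$.

**Lemma 9.** *Let $\Phi$ be admissible.*

1. *$T^T\Phi T$ is admissible for every real non-singular $T$.*
2. *The functions $\Phi_{ii}$ and $\Phi_{ii}/\Phi_{jj}$ take no value in $(-\infty,0]$.*
3. *If $\Phi(0)=I$, then $\|\Phi'(0)\|\le4$.*

*Proof.* 1) Given $X$, put $U=T^{-T}(I-X)$ and $W=TX$. Then $U^TW=X-X^2$ is symmetric and positive semi-definite. For $y\ne0$ it follows that $\|(U+W)y\|^2\ge\|Uy\|^2+\|Wy\|^2>0$, so $U+W$ is invertible.

Let $\hat X=W(U+W)^{-1}$. Congruence with $U+W$ turns $\hat X$ into $U^TW+W^TW$, and $I-\hat X$ into $U^TU+W^TU$. Hence $\hat X$ is symmetric and $0\preceq\hat X\preceq I$. The claim now follows from
$$I-X+T^T\Phi TX=T^T(I-\hat X+\Phi\hat X)(U+W).$$

2) Take $X=\tau vv^T$ with a real unit vector $v$ and $\tau\in(0,1]$. This gives $1-\tau+\tau v^T\Phi v\ne0$. Therefore $v^T\Phi(s)v\notin(-\infty,0]$ for every real $v\ne0$, which proves the claim for $\Phi_{ii}$.

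Suppose that $\Phi_{ii}(s)=-c^2\Phi_{jj}(s)$ with $i\ne j$ and $c>0$. For $v=\cos\varphi\,e_i+c\sin\varphi\,e_j$ we get
$$v^T\Phi v=\Phi_{ii}\cos2\varphi+\tfrac c2(\Phi_{ij}+\Phi_{ji})\sin2\varphi.$$
This expression changes sign when $\varphi$ increases by $\pi/2$. It is therefore real for some $\varphi$, and it is nonpositive either there or at $\varphi+\pi/2$. This is a contradiction.

3) The choice $X=\frac12I$ shows that $\Theta=(I+\Phi)^{-1}(\Phi-I)$ is holomorphic. It satisfies $\Theta(0)=0$ and $\Theta'(0)=\frac12\Phi'(0)$. Let $\Delta$ be real symmetric with $\|\Delta\|\le1$. For $X=\frac12(I-\tau\Delta)$ with $\tau\in[-1,1]$, we have
$$I-X+\Phi X=\tfrac12(I+\Phi)(I-\tau\Theta\Delta).$$
Thus the spectrum of $\Theta(s)\Delta$ lies in $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$.

On $\Omega$, the principal root $y=\sqrt{1-x^2}$ has positive real part. The function $\chi(x)=x/(1+y)$ maps $\Omega$ into $\mathbb D$, because $\chi^2=(1-y)/(1+y)$. Also $\chi(0)=0$ and $\chi'(0)=\frac12$. For each $k\ge1$, the function
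$$\operatorname{tr}\big[\chi(\Theta(s)\Delta)^k\big]=s^k\operatorname{tr}\big[(\tfrac14\Phi'(0)\Delta)^k\big]+O(s^{k+1})$$
is therefore holomorphic on $\mathbb D$ and bounded by $p$. Cauchy's estimate gives $|\operatorname{tr}[(\frac14\Phi'(0)\Delta)^k]|\le p$ for all $k$. Hence $\Phi'(0)\Delta$ has spectral radius at most $4$.

Finally, choose real unit vectors with $\Phi'(0)v=\|\Phi'(0)\|u$. Let $\Delta$ be a reflection, or the identity, with $\Delta u=v$. Then $\|\Phi'(0)\|$ is an eigenvalue of $\Phi'(0)\Delta$. ∎

### F. Proof of Theorem 6

There is nothing to prove if $r=0$, so let $r\ge1$.

**Step 1 (an admissible function).** Let $M\preceq Q\preceq L$ and $f(z)=\frac12z^TQz$. The zero state is a fixed point, so $x_f^*=0$, and $A+BQC$ has spectral radius at most $\rho$. This applies in particular to $\tilde A$.

For $f(z)=\frac12z^TMz+b^Tz$, the iterates converge to $(I-\tilde A)^{-1}Bb$. The matrix $C$ must map this state to $-M^{-1}b$ for every $b$, which proves (2).

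Now take $Q=M+E^TXE$ with $0\preceq X\preceq I$. For $|\zeta|>\rho$,
$$0\ne\det(\zeta I-A-BQC)=\det(\zeta I-\tilde A)\det\big(I-X+G(\zeta)X\big).$$
Hence $\Phi(s)=G(\rho/s)$ is admissible, with $\Phi(0)=I$ and $\Phi(\rho)=R$.

**Step 2 (proof of (8)).** By Lemma 9(2), the principal square roots of $\Phi_{ii}$ and $\Phi_{ii}/\Phi_{jj}$ are holomorphic with positive real part. Harnack's inequality gives $\sigma^{-2}\le R_{ii}\le\sigma^2$ and $R_{ii}/R_{jj}\le\sigma^2$. Thus $\kappa_+/\kappa_-\le\sigma^2$, which is (8).

**Step 3 (two derivative bounds).** By Lemma 9(1), the function
$$s\mapsto R^{-1/2}\,\Phi\Big(\frac{s+\rho}{1+\rho s}\Big)R^{-1/2}$$
is also admissible, and it equals $I$ at zero. Applying Lemma 9(3) to both functions yields
$$\|\Phi'(0)\|\le4,\qquad\|R^{-1/2}\Phi'(\rho)R^{-1/2}\|\le4/q.\tag{13}$$

**Step 4 (the order).** With $C_1=EC$ and $B_1=-BE^T$ we have
$$\Phi(s)=I+sC_1(\rho I-s\tilde A)^{-1}B_1,\qquad\Phi'(s)=\rho\,C_1(\rho I-s\tilde A)^{-2}B_1.$$
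Consequently, the matrix
$$\begin{pmatrix}\rho\Phi'(0)&R-I\\R-I&\rho\Phi'(\rho)\end{pmatrix}=\begin{pmatrix}C_1\\C_1(I-\tilde A)^{-1}\end{pmatrix}\begin{pmatrix}B_1&(I-\tilde A)^{-1}B_1\end{pmatrix}$$
has rank at most $n$. Multiply its second block row and second block column by $R^{-1/2}$. The off-diagonal blocks become the diagonal matrix $R^{1/2}-R^{-1/2}$.

To prove (9), we may assume $i\le j:=n+1-i$ and $\delta_j>0$, so that $j\le r$. In each block, keep the $j$ rows and columns that belong to $\delta_1,\dots,\delta_j$. This leaves a matrix
$$\begin{pmatrix}Y_1&S\\S&Y_2\end{pmatrix}$$
of rank at most $n$, where $S$ is invertible with singular values $\delta_1,\dots,\delta_j$. By (13), $\|Y_1\|\le4\rho$ and $\|Y_2\|\le4\rho/q$.

Block elimination gives
$$\operatorname{rank}(S-Y_1S^{-1}Y_2)\le n-j=i-1.$$
The distance from $S$ to the matrices of rank at most $i-1$ is $\delta_i$. Therefore
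$$\delta_i\le\|Y_1S^{-1}Y_2\|\le\frac{16\rho^2}{q\,\delta_j}.\qquad∎$$

### G. Proof of Theorem 7

(a) The left inequality follows from Theorems 5 and 1.

For the right inequality, let Problem 1 be solvable at order $n$ with rate $\rho\in(0,1)$. Fix $i\le n+1-i$, and put $a=\sqrt{\kappa_i}$ and $b=\sqrt{\kappa_{n+1-i}}$, so that $a\ge b\ge1$. By (8), $a\le\sigma\le4/q$. If $b\le4$, then $ab\le16/q$. If $b>4$, then (9) gives
$$ab\le\Big(a-\frac1a\Big)\Big(b-\frac1b\Big)+\frac ab+\frac ba\le\frac{16\rho^2}q+\frac1q+1\le\frac{17}q.$$
Hence $1-\rho^2\le17/\Lambda_n$. Now let $\rho$ decrease to $\rho_n$.

(b) Condition 2) of Theorem 4 always holds for the value one. By that theorem, the rate $\rho$ can be certified at order $n$ if and only if some number $1-\lambda\in[q,1]$ lies in the interval $\big(1/(\sigma\kappa_-),\,\sigma/\kappa_+\big)$. This is equivalent to
$$\sigma^2>\kappa_+/\kappa_-,\qquad q<\sigma/\kappa_+,\qquad\sigma\kappa_->1.$$
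Since $\kappa_+\kappa_-\ge1$, the first condition implies the third. The first two read $\rho>\rho_{\rm low}$ and $\rho>1-\kappa_+^{-1/2}$, which proves the formula for the infimum.

Finally, $\rho_{\rm low}\ge1-\kappa_+^{-1/2}$ is equivalent to $\kappa_+^{-1/2}+\kappa_-^{-1/2}\ge2$. In that case Theorem 1 gives $\rho_n\le\rho_{\rm low}$, and (8) gives the reverse inequality. ∎
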